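\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Uniform grids suffice for the Earth Mover's Distance\\ between sets of geometric objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Earth Mover's Distance between two distributions of mass is the least work, counted as mass times distance, that turns one into the other. Van Kreveld, Staals, Vaxman and Vermeulen showed how to compute a $(1+\eps)$-approximate transport plan between $n$ weighted points and $m$ segments, triangles or simplices. They did the same for two sets of such objects, with a small additive error.

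We give a short proof of these results. Each $k$-dimensional object is cut by a uniform grid, which is halved until the object has about $n/\eps^k$ pieces. The positions of the points are never consulted, and one packing argument proves correctness for all types of object. Between two sets of objects, we halve the grid until it reaches a fixed size. We match or improve the original running times, apart from one bound that rests on a miscount. We show that this bound cannot hold, and prove its corrected form.
\end{abstract}

\section{Introduction}
The earth mover's distance (EMD) compares two images or shapes by treating them as distributions of mass. For distributions $P$ and $S$ in $\R^d$ with the same total mass, it is
\[
 d_e(P,S)=\min_\eta \int \|x-y\| \dd\eta(x,y),
\]
where $\eta$ ranges over the \emph{transport plans}: the measures on $\R^d\times\R^d$ with marginals $P$ and $S$.

Van Kreveld, Staals, Vaxman and Vermeulen~\cite{KSVV} studied the case in which the mass of $S$ is spread over segments, triangles or simplices. Their main result is that a plan within a factor $1+\eps$ of optimal can be found in polynomial time when $P$ consists of weighted points, and that this remains true up to a small additive term when $P$ consists of objects too. They cut the objects into pieces, replace each piece by a point, and call an algorithm for point sets. We keep this outline and simplify the way of cutting, which is where the work lies.

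The earlier proofs~\cite{KSVV,ARSY} arrange that, for most pieces, the distance to each point of $P$ is nearly constant over the piece. Pieces must then shrink towards the points of $P$. The resulting adaptive subdivision has to be built and counted, and the neighbourhoods of the points need separate treatment. We ask only that the pieces be small compared with the \emph{average} distance from their object to $P$. Convexity guarantees this once a uniform grid cuts the object into enough pieces, wherever the points are and however thin the object is (Lemma~\ref{lem:packing}). No neighbourhood is exceptional, no mass is matched greedily, and the number of pieces is given by the stopping rule.

Table~\ref{tab:results} lists the bounds that we prove. Section~\ref{sec:points} proves the first three rows and Section~\ref{sec:objects} the last three. All six approximation guarantees, and the first five running times, are at least as strong as those in~\cite[Table~1]{KSVV}. The sixth running time printed there is unattainable for $d\ge3$; ours is within the bound that the original analysis gives after correction (Section~\ref{sec:correction}). For two sets of triangles, the body of~\cite{KSVV} states a sharper bound than its table does. We prove that bound too, in Section~\ref{sec:small}, on which nothing else depends.

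\begin{table}[!b]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Objects & Running time & Additive term\\
\midrule
Points to segments & $\Ot(nm/\eps^5)$ & none\\
Points to triangles & $\Ot(nm/\eps^6)$ & none\\
Points to simplices & $\Ot(nm/\eps^{2d+2})$ & none\\
Segments to segments & $\Ot(nm/\eps^5)$ & $\eps/(nm)$\\
Triangles to triangles & $\Ot\bigl((nm+\sqrt{nm}\,\Delta(n+m))/\eps^6\bigr)$ & $\sqrt2\,\eps/\sqrt{nm}$\\
Simplices to simplices & $\Ot\bigl((nm+(nm)^{1-1/d}\Delta^{d-1}(n+m))/\eps^{2d+2}\bigr)$ & $\sqrt d\,\eps/(nm)^{1/d}$\\
\bottomrule
\end{tabular}
\caption{Deterministic $(1+\eps)$-approximations for sets of sizes $n$ and $m$, each of total mass one. Segments and triangles lie in the plane, simplices in $\R^d$, and $\Delta$ is the longest edge length. The notation $\Ot(T)$ stands for $T\log^{O(1)}T$.}
\label{tab:results}
\end{table}

\section{Related work}
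For weighted point sets, Fox and Lu gave near-linear approximation schemes, first a randomised one~\cite{FL22} and then a deterministic one~\cite{FL23}. The theorems of~\cite{KSVV} are reductions to an arbitrary such algorithm, and so are ours. Their reductions subdivide recursively until a condition on distance ratios holds, compare the result with an auxiliary flow problem, and count the pieces by means of a second subdivision. For two sets of objects they begin with a greedy matching. They also give an exact quadratic program for points and segments under the $L_1$ metric, a separate result that we do not revisit.

The closest later work that we know is by Agarwal, Raghvendra, Shirzadian and Yao~\cite[Theorem~1.2]{ARSY}. They transport $n$ points to an arbitrary density, given an oracle for the mass in a box. They derive $O(n\eps^{-2d}\log(1/\eps))$ cubes from a well-separated pair decomposition of the points, route the mass near each point greedily, and show that this routing loses little. Their discrete instance has size independent of $m$. With the obvious $O(m)$-time oracle, their result already removes the dependence on $\Delta$ for points and full-dimensional simplices. Our argument is restricted to convex objects, and in return needs neither the decomposition nor the local routing.

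Several of our ingredients are familiar. Controlling a discretisation by the triangle inequality for the EMD is standard; see for instance Hartmann and Schuhmacher~\cite{HS}. Har-Peled and Mazumdar~\cite{HM} build coresets by charging the total movement of the input to its median clustering cost, using exponential grids around approximate centres. Carlsson, Jia and Li~\cite{CJL} approximate the continuous medians problem in a convex polygon by dividing a bounding box evenly, and Denisov et al.~\cite{DDFS} use evenly spaced points in coresets for clustering segments. The observation that a few small balls leave most of the mass uncovered is used in~\cite{KSVV}, with one radius for the whole input. We apply it to each object at its own scale. To do so we pack half-size copies of a set into a convex body, a standard device in the study of covering numbers~\cite[Chapter~4]{AGM}.

\section{Preliminaries}\label{sec:prelim}
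An \emph{object} is a $k$-dimensional simplex in $\R^d$, where $1\le k\le d$; segments and triangles are the cases $k=1$ and $k=2$. We write $|s|$ for the $k$-dimensional volume of $s$, and more generally for the mass of a measure. The set $S$ consists of $m$ objects of unit density, and $P$ consists of $n$ weighted points or $n$ such objects. Objects may overlap, in which case their densities add. We identify $P$ and $S$ with their mass distributions and scale so that both have mass one. The cost of a plan $\eta$ is denoted by $|\eta|$, and $\eta^*$ is an optimal plan. We use a real RAM with square roots, and with the floor function in Section~\ref{sec:small}. The dimension is a constant unless we say otherwise. Throughout, $0<\eps\le1$ and $\delta=\eps/4$.

The EMD satisfies the triangle inequality, and by Kantorovich--Rubinstein duality
\begin{equation}\label{eq:dual}
 d_e(P,S)=\sup\Bigl\{\int\varphi\dd(P-S) : \varphi \text{ is $1$-Lipschitz}\Bigr\};
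\end{equation}
see~\cite[Chapters 5 and 6]{Villani}. Let $f_\delta(N)$ be the time needed to find a $(1+\delta)$-approximate plan between two sets with at most $N$ points in total and arbitrary positive real weights. Fox and Lu~\cite{FL23} show that, deterministically,\footnote{Coinciding points are merged beforehand, and weight common to both sides stays in place. By~\eqref{eq:dual} this leaves the optimum unchanged.}
\begin{equation}\label{eq:FL}
 f_\delta(N)=O\bigl(N\delta^{-(d+2)}\log^5N\log\log N\bigr).
\end{equation}

\paragraph{Replacing pieces by points.}
Suppose that $P=\sum_a P_a$ and $S=\sum_b S_b$ are split into finitely many pieces of positive mass, with representative points $u_a$ and $v_b$. The \emph{displacement} of this splitting is
\[
 D=\sum_a\int\|x-u_a\|\dd P_a(x)+\sum_b\int\|y-v_b\|\dd S_b(y).
\]
Let $U$ and $V$ be the two sets of representatives, weighted by the masses of their pieces. We compute a $(1+\delta)$-approximate plan $\nu$ between $U$ and $V$, and return
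\[
 \eta=\sum_{a,b}\nu_{ab}\,\frac{P_a}{|P_a|}\otimes\frac{S_b}{|S_b|}.
\]
In words, the mass $\nu_{ab}$ is taken proportionally from $P_a$ and spread proportionally over $S_b$. The pieces and the nonzero values $\nu_{ab}$ form the output.

\begin{lemma}\label{lem:round}
The measure $\eta$ is a transport plan between $P$ and $S$, and $|\eta|\le(1+\delta)\,d_e(P,S)+3D$.
\end{lemma}
\begin{proof}
The marginals are correct because $\sum_b\nu_{ab}=|P_a|$ and $\sum_a\nu_{ab}=|S_b|$. Integrating $\|x-y\|\le\|x-u_a\|+\|u_a-v_b\|+\|v_b-y\|$ gives $|\eta|\le|\nu|+D$. Moving each piece to its representative shows that $d_e(U,P)+d_e(S,V)\le D$. Hence $|\nu|\le(1+\delta)\,d_e(U,V)\le(1+\delta)(d_e(P,S)+D)$.
\end{proof}

\paragraph{Refining an object.}
Identify the affine hull of an object $s$ isometrically with $\R^k$. Start with a single cell, a smallest axis-parallel cube containing $s$. In each \emph{round}, split every cell into $2^k$ equal cubes and discard those that meet $s$ in volume zero. The pieces of $s$ are its intersections with the final cells, represented by the centres of those cells. If the final cells have side $\ell$, then $s$ contributes at most $\sqrt k\,\ell\,|s|/2$ to the displacement.

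A round multiplies the number of pieces by at least $1$ and at most $2^k$. After $i$ rounds there are at least $2^i$ pieces, because $s$ is convex and touches two opposite facets of the first cube. Clipping $s$ to a cell and measuring the result takes constant time. A refinement that ends with $K$ pieces therefore takes $O(K\log 2K)$ time.

\section{Points to segments, triangles and simplices}\label{sec:points}
Let $P$ consist of $n$ weighted points. Each is its own piece and its own representative. All mass arriving at a location $y$ has travelled at least $\dist(y,P)$, so
\begin{equation}\label{eq:lower}
 |\eta^*|\ge\sum_{s\in S}\int_s\dist(y,P)\dd y .
\end{equation}
We will make the displacement of each object at most $\delta$ times its term in this sum.

For a segment $s$ this is immediate. Balls of radius $|s|/(4n)$ around the points cover at most half of $s$, so its term is at least $|s|^2/(8n)$. Cutting $s$ into $K$ equal parts causes displacement $|s|^2/(4K)$, so any $K\ge 2n/\delta$ will do. The general algorithm is the same: \emph{refine each object until it has at least}
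\[
 M=2n\bigl(5\sqrt k/\delta\bigr)^k
\]
\emph{pieces}, and return the plan $\eta$ of Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:packing}
Suppose that cells of side $\ell$ cut $s$ into at least $M$ pieces. Then at most half of the volume of $s$ lies within distance $r=\sqrt k\,\ell/\delta$ of $P$.
\end{lemma}
\begin{proof}
Let $A$ be the part of $s$ within distance $r$ of $P$. Let $Z$ contain one point of $s$ from the interior of each cell. For $z\in Z$, the set $A_z=(z+A)/2$ has volume $2^{-k}|A|$, and it lies in $s$ by convexity.

A point $y$ belongs to $A_z$ exactly when $z\in 2y-A$. Like $A$, the set $2y-A$ is covered by $n$ axis-parallel cubes of side $2r$ in $\R^k$. As $\delta\le1/4$, the number of points of $Z$ in these cubes is at most
\[
 n\Bigl(\frac{2r}{\ell}+2\Bigr)^k\le n\Bigl(\frac{5\sqrt k}{2\delta}\Bigr)^k=\frac{M}{2^{k+1}}.
\]
So no point of $s$ is covered by more than $M/2^{k+1}$ of the sets $A_z$, and
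\[
 M\,2^{-k}|A|\le\sum_{z\in Z}|A_z|\le\frac{M}{2^{k+1}}\,|s|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:points}
The plan $\eta$ satisfies $|\eta|\le(1+4\delta)|\eta^*|$.
\end{theorem}
\begin{proof}
Consider an object $s$ whose final cells have side $\ell$. By Lemma~\ref{lem:packing}, its displacement is at most
\[
 \frac{\sqrt k\,\ell\,|s|}{2}=\delta\cdot r\cdot\frac{|s|}{2}\le\delta\int_s\dist(y,P)\dd y .
\]
Summing over $s$ and using~\eqref{eq:lower} gives $D\le\delta|\eta^*|$. Now apply Lemma~\ref{lem:round}.
\end{proof}

\subsection{Running time analysis}
An object has fewer than $M$ pieces before its last round, and so fewer than $2^kM$ after it. There are thus at most $n+2^kMm$ representatives, which proves the following.

\begin{theorem}\label{thm:points-time}
Given $n$ weighted points and $m$ simplices of dimension $k$ in $\R^d$ with the same total mass, a plan of cost at most $(1+4\delta)|\eta^*|$ can be computed in $O(N\log N)+f_\delta(N)$ time, where $N=3nm(10\sqrt k/\delta)^k$.
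\end{theorem}

Substituting~\eqref{eq:FL} gives the first three rows of Table~\ref{tab:results}.

\begin{corollary}
For such an input, a plan of cost at most $(1+\eps)|\eta^*|$ can be computed deterministically in $\Ot(nm/\eps^{k+d+2})$ time.
\end{corollary}

The bound in~\cite{KSVV} also records how the reduction depends on $d$. For $k=d$ it uses $O(105^d d^{1+d/2}nm/\eps^d)$ points, times a logarithm involving $\Delta$, whereas we use $3\cdot40^d d^{d/2}nm/\eps^d$. Both reductions need the volumes of simplices clipped to cubes. Such a polytope has at most $3d+1$ facets and hence $2^{O(d)}$ faces. Applying the pyramid formula once per face gives its volume in $2^{O(d)}$ time, which the factor $\eps^{-O(d)}$ in their bound absorbs.

\section{Simplices to simplices}\label{sec:objects}
Now let $P$ and $S$ both consist of $k$-dimensional simplices with edges of length at most $\Delta$. This includes segments to segments and triangles to triangles. Only the stopping rule changes: \emph{refine each object until its cells have side at most}
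\[
 h=\delta/(nm)^{1/k}.
\]

\begin{theorem}\label{thm:objects}
The plan $\eta$ satisfies $|\eta|\le(1+\delta)|\eta^*|+3\sqrt k\,h$.
\end{theorem}
\begin{proof}
The two sets together have mass two, so $D\le\sqrt k\,h$. Apply Lemma~\ref{lem:round}.
\end{proof}

\subsection{Running time analysis}
Each object fits in a cube of side $\Delta$, so $n\Delta^k\ge1$. In particular, $\Delta\ge h$.

\begin{lemma}\label{lem:count}
There are at most $2(2/h)^k+k(k+1)(n+m)(2\Delta/h)^{k-1}$ pieces.
\end{lemma}
\begin{proof}
We show that each object $s$ has at most $|s|(2/h)^k+k(k+1)(2\Delta/h)^{k-1}$ pieces. This is clear if no round takes place. Otherwise the cells have side greater than $h/2$, so at most $|s|(2/h)^k$ of them are contained in $s$. The interior of every other cell is crossed by one of the $k+1$ facet hyperplanes of $s$. Fix one such hyperplane, and group the cells into at most $(2\Delta/h)^{k-1}$ columns, parallel to the axis in which its normal has the largest absolute coordinate. Within a column, the height of the hyperplane varies by at most $k-1$ cell sides, so it crosses at most $k$ cells.
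\end{proof}

Together with Theorem~\ref{thm:objects}, this yields the reduction.

\begin{theorem}\label{thm:objects-time}
Given sets of $n$ and $m$ simplices of dimension $k$ in $\R^d$, each of total volume one and with edges of length at most $\Delta$, a plan of cost at most $(1+\delta)|\eta^*|+3\sqrt k\,\delta/(nm)^{1/k}$ can be computed in $O(N\log N)+f_\delta(N)$ time, where
\[
 N=O\bigl(nm/\delta^k+(nm)^{1-1/k}(\Delta/\delta)^{k-1}(n+m)\bigr).
\]
\end{theorem}

Substituting~\eqref{eq:FL} gives the last three rows of Table~\ref{tab:results}.

\begin{corollary}\label{cor:objects}
For such an input, a plan of cost at most $(1+\eps)|\eta^*|+\sqrt k\,\eps/(nm)^{1/k}$ can be computed deterministically in $\Ot\bigl((nm+(nm)^{1-1/k}\Delta^{k-1}(n+m))/\eps^{k+d+2}\bigr)$ time.
\end{corollary}

For $k=1$ the numerator is $O(nm)$. For $k=2$ it is $O(nm\Delta(n+m))$, because $\Delta(n+m)\ge1$. These are the bounds in~\cite[Table~1]{KSVV}.

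\subsection{The original bound in higher dimensions}\label{sec:correction}
For $k=d$ and fixed $\eps$, the running time printed in~\cite[Section~9.2]{KSVV} is $(nm)^{1/d}\Delta^d(n+m)$, up to logarithmic factors. The count behind it divides the volume $\Delta^d$ by the side length of a cell. Dividing by the volume of a cell, as one must, gives $nm\Delta^d(n+m)$. Corollary~\ref{cor:objects} is within this corrected bound, since $n\Delta^d\ge1$.

No algorithm meets the printed bound for $d\ge3$. Cut the unit cube into $t^d$ equal cubes and each of these into $d!$ simplices, and let $P$ and $S$ consist of translates of these simplices. Then $n=m$ and $\Delta^d(n+m)=O(1)$. The printed bound becomes $\Ot(n^{2/d})$, which is too little time to read the input.

Allowing linear extra time, or assuming $\Delta\ge1$, does not repair the bound if the plan is listed by pairs of objects. Take $d=4$. Cut $[0,1]^4$ into $t^2$ boxes by a $t\times t$ grid, in the first two coordinates for $P$ and in the last two for $S$, and cut each box into $24$ simplices. Then $n=m=24t^2$, $1\le\Delta\le2$ and $|\eta^*|=0$. The plan must have cost $O(1/t)$, so at least half of the mass travels a distance $O(1/t)$. The part of a simplex of $P$ within that distance of a given simplex of $S$ has volume $O(t^{-4})$. Hence $\Omega(t^4)=\Omega(nm)$ pairs exchange mass, while the printed bound is $\Ot(t^3)$.

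\section{Small triangles to small triangles}\label{sec:small}
For two sets of triangles in the plane, \cite[Section~8]{KSVV} states a running time with numerator $\sqrt{nm}\,\Delta(n+m)$. Corollary~\ref{cor:objects} gives this when $\Delta\ge1$. For smaller triangles the term $nm$, which counts interior cells, may dominate. It is also present in the original count, where it is dropped in the last step. We remove it by using larger cells away from the edges, as in a Whitney decomposition, and by leaving overlapping mass in place, as in~\cite{KSVV}.

Let $E$ be the union of all triangle edges and let $h=\delta/\sqrt{nm}$. Take one grid of side $\Delta$ and keep the cells that meet a triangle. Recursively split a cell of side $\ell$ into four if $\ell>h$ and its distance to $E$ is at most $\ell/\delta$. Call a final cell \emph{large} if $\ell>h$. A large cell misses $E$, so the densities of $P$ and $S$ are constant on it. There we subtract the smaller density from both, and leave that mass in place at no cost.

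Let $P'$ and $S'$ be what remains. Their pieces are their nonzero restrictions to the final cells, represented by the cell centres. Since $P'-S'=P-S$, equation~\eqref{eq:dual} gives $d_e(P',S')=|\eta^*|$.

\begin{lemma}\label{lem:small}
This splitting of $P'$ and $S'$ has displacement $D\le\sqrt2\,h+\delta|\eta^*|$.
\end{lemma}
\begin{proof}
The cells that are not large contribute at most $\sqrt2\,h$. Let $g$ be the density of $P-S$. In a large cell, $P'+S'$ has density $|g|$, and each point $x$ is within $\ell\le\delta\dist(x,E)$ of the centre. The large cells therefore contribute at most
\[
 \delta\int|g(x)|\dist(x,E)\dd x=\delta\int\varphi\dd(P-S),\qquad\text{where }\varphi(x)=\sign(g(x))\dist(x,E).
\]
By~\eqref{eq:dual} it suffices to check that $\varphi$ is $1$-Lipschitz. If the segment $xy$ misses $E$, then $g(x)=g(y)$, and $\dist(\cdot,E)$ is $1$-Lipschitz. If it meets $E$, then $|\varphi(x)-\varphi(y)|\le\dist(x,E)+\dist(y,E)\le\|x-y\|$.
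\end{proof}

\subsection{Running time analysis}
With each cell of side $\ell$ we store the list of triangles that have an edge within distance $\ell/\delta$ of it. We also store how many of the other triangles of $P$, and how many of $S$, contain the cell. From these data we obtain the masses in the cell, and the data of its children, in time linear in the length of the list.

An edge is within distance $\ell/\delta$ of $O(\Delta/(\ell\delta^2))$ cells of side $\ell\le\Delta$. Summing over all edges and over the sides $\ell=\Delta,\Delta/2,\dots$ that exceed $h/2$, the lists have total length $O((n+m)\Delta/(h\delta^2))$. This also bounds the number of cells, since there are $O(n+m)$ initial cells and every cell that is split has a nonempty list. The initial lists are found by generating the $O(1/\delta^2)$ grid cells near each edge and sorting them; the initial counters are zero. Applying Lemmas~\ref{lem:round} and~\ref{lem:small} to $P'$ and $S'$ now proves the following.

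\begin{theorem}
Given sets of $n$ and $m$ triangles in the plane, each of total area one and with edges of length at most $\Delta$, a plan of cost at most $(1+4\delta)|\eta^*|+3\sqrt2\,\delta/\sqrt{nm}$ can be computed in $O(N\log N)+f_\delta(N)$ time, where $N=O(\sqrt{nm}\,\Delta(n+m)/\delta^3)$.
\end{theorem}

\begin{corollary}
For such an input, a plan of cost at most $(1+\eps)|\eta^*|+\sqrt2\,\eps/\sqrt{nm}$ can be computed deterministically in $\Ot(\sqrt{nm}\,\Delta(n+m)/\eps^7)$ time.
\end{corollary}

\section{Conclusion}
One uniform refinement with two stopping rules gives all six approximation schemes. When $P$ consists of points, the pieces depend only on $S$, $n$ and $\eps$, so they can be computed once and reused for every weighted set of at most $n$ points. The proof of Theorem~\ref{thm:points} treats each object separately and uses only its convexity. It therefore also applies to other convex objects, to objects of mixed dimensions, and to objects that each have their own constant density.

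For two sets of objects the additive term remains. Whether it can be avoided was asked in~\cite{KSVV}, and our argument does not settle this.

\begin{thebibliography}{10}

\bibitem{ARSY}
P.~K. Agarwal, S.~Raghvendra, P.~Shirzadian and K.~Yao.
Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings.
In \emph{Proc.\ SODA}, 2024. arXiv:2311.02172.

\bibitem{AGM}
S.~Artstein-Avidan, A.~Giannopoulos and V.~D. Milman.
\emph{Asymptotic Geometric Analysis, Part I}.
American Mathematical Society, 2015.

\bibitem{CJL}
J.~G. Carlsson, F.~Jia and Y.~Li.
An approximation algorithm for the continuous $k$-medians problem in a convex polygon.
\emph{INFORMS Journal on Computing}, 26(2), 2014.

\bibitem{DDFS}
D.~Denisov, S.~Dolev, D.~Feldman and M.~Segal.
Linear time small coresets for $k$-mean clustering of segments with applications.
Preprint, 2025.

\bibitem{FL23}
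E.~Fox and J.~Lu.
A deterministic near-linear time approximation scheme for geometric transportation.
In \emph{Proc.\ FOCS}, 2023. arXiv:2211.03891.

\bibitem{FL22}
K.~Fox and J.~Lu.
A near-linear time approximation scheme for geometric transportation with arbitrary supplies and spread.
\emph{Journal of Computational Geometry}, 13(1), 2022. arXiv:1907.04426.

\bibitem{HM}
S.~Har-Peled and S.~Mazumdar.
On coresets for $k$-means and $k$-median clustering.
In \emph{Proc.\ STOC}, 2004. arXiv:1810.12826.

\bibitem{HS}
V.~Hartmann and D.~Schuhmacher.
Semi-discrete optimal transport -- the case $p=1$.
arXiv:1706.07650, 2017.

\bibitem{KSVV}
M.~van Kreveld, F.~Staals, A.~Vaxman and J.~Vermeulen.
Approximating the Earth Mover's Distance between sets of geometric objects.
arXiv:2104.08136, 2021.

\bibitem{Villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}
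\end{document}
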